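# REAL-TIME DECONVOLUTION OF LINEAR FUNCTIONALS ON THE NONNEGATIVE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Z=X+Y$, with $X$ and $Y$ independent and nonnegative, when only the values of $Z$ below the present time $T$ are recorded, as in back-calculation. The target is the density or the distribution function of $X$ at a time $x\le T$. The density of $X$, extended by zero, lies in a Sobolev ball. The noise is known, its support starts at $0$, and it is ordinary smooth of order $r>1/2$: its Laplace transform $G$ is $O(|s|^{-r})$ on a half-plane and has exactly this order on a vertical line inside it. For all such noises we prove a dichotomy governed by the zeros of $G$. If their real parts are at most $o(\log|s|)$, the minimax exponent of the quadratic risk is the exponent $p_\infty$ of classical deconvolution, even at $x=T$. Otherwise it equals $\min(p_\infty,1-x/T)$ up to $O(\log T/T)$, and the classical exponent is reached only after a waiting time equivalent to $x\,p_\infty/(1-p_\infty)$. The second case occurs whenever the noise density is smoother at the origin than it is globally. For noises with two singularities, the second being the stronger, we find the exact order of the minimax risk at every $(x,T)$.

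**Keywords.** Deconvolution. Back-calculation. Linear functionals. Minimax rates. Look-ahead. Zeros of Laplace transforms.

**AMS Subject Classification 2020:** Primary 62G07; secondary 62C20, 45D05, 30H10.

## 1. INTRODUCTION

During an epidemic, infections are noticed only after an incubation period. Back-calculation reconstructs the infection curve from the dates of diagnosis (Brookmeyer and Gail, 1988). It rests on the model

$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1}$$

where all the variables $X_i$, $Y_i$ are independent and nonnegative. The $X_i$'s have an unknown density $f$ and the $Y_i$'s a known density $g$. The analysis is carried out at some date $T$, and later diagnoses are not available. We treat $n$ as known, so that the data are

$$Z_1\wedge T,\ \dots,\ Z_n\wedge T. \tag{2}$$

Our aim is to estimate $f(x)$ or $\int_0^xf$ for $x\le T$. Practitioners know that the recent past is poorly recovered (Bacchetti et al., 1993). We ask how large the look-ahead $T-x$ must be for the data (2) to give the rate of classical deconvolution, and what the rate is before that.

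With complete data, rates depend on the decay of the modulus of the characteristic function of $Y$. See Fan (1991), Butucea and Comte (2009) and Pensky (2017) for linear functionals, and Dattner et al. (2011) for the distribution function. Zeros of the characteristic function are treated by Groeneboom and Jongbloed (2003) for uniform noise and by Belomestny and Goldenshluger (2021) more generally. For nonnegative variables, Mabon (2016, 2017) uses the Laguerre basis, in which convolution is triangular. The first of these papers, on linear functionals, is our starting point. It names back-calculation as a motivation, but all the $Z_i$'s are observed.

Observations on a bounded interval appear in the regression version of the problem, known as Laplace deconvolution (Abramovich et al., 2013; Comte et al., 2017). There, as in the rate results of Mabon (2016), the kernel $g$ has integrable derivatives up to the order of its singularity at the origin. Its Laplace transform then has finitely many zeros in the right half-plane, and the usual exponents are obtained. This assumption fails, for instance, for a Gamma incubation time with a maximal duration.

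We remove this assumption and keep only ordinary smoothness. Let $n^{-p_\infty}$ be the classical rate for the quadratic risk. We show that there are exactly two behaviours.

- Either the exponent $p_\infty$ is available with no look-ahead at all.
- Or the minimax exponent is $\min(p_\infty,1-x/T)+O(\log T/T)$. The most recent fraction $p_\infty$ of the history then cannot be recovered at the classical rate, however long the history is.

The alternative is decided by the zeros of $G(s)=\mathbb E e^{-sY}$, and cannot be read from the modulus of the characteristic function. For example, the densities $2(1-y)$ and $2y$ on $[0,1]$ have the same modulus, and they fall on opposite sides.

The mechanism is as follows. If $G(s)=0$ and $\sigma=\operatorname{Re}s>0$, the perturbation $e^{s(t-T)}$ of $f$ is annihilated by the convolution, except for a transient of size $e^{-\sigma T}$ created at the origin. It goes undetected when $e^{-\sigma T}\approx n^{-1/2}$, and its square at time $x$ is then $n^{-(1-x/T)}$. The main task is to prove that nothing worse can happen, without any information on the position, separation or multiplicity of the zeros.

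Several related ideas are classical. Exponents of the form $1-x/T$ arise from logarithmic convexity in backward evolution problems (Agmon and Nirenberg, 1963). Logarithmic chains of zeros are familiar for delay equations (Bellman and Cooke, 1963). Logarithmic zero-free regions govern causal solvability of convolution equations (Hörmander, 1983, Chapter 16) and the loss of derivatives of local integrated semigroups (Arendt et al., 1994). Future data are used to regularize Volterra equations (Lamm, 2000) and to invert systems with finitely many unstable zeros (Zou and Devasia, 1999). Look-ahead for stationary processes in Gaussian noise is studied by Venkat et al. (2013). To our knowledge, the dichotomy, the waiting-time law and the rates below are new.

Section 2 gives the assumptions, the estimator and the benchmark rate. Section 3 contains the dichotomy and a criterion for recognizing the second case. Section 4 gives exact rates for noises with two singularities. The proofs are in Section 5 and in two appendices.

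## 2. STATISTICAL MODEL AND ESTIMATION PROCEDURE

### 2.1. Notations

We write $s=\sigma+i\omega$, and $\star$ for convolution. The Laplace transform of $u$ is denoted by the corresponding capital letter, $U(s)=\int u(t)e^{-st}dt$. We set $\|U\|_{(\sigma)}^2=\int|U(\sigma+i\omega)|^2d\omega$, and $\|\cdot\|_{[0,T]}$ is the norm of $\mathbb L^2([0,T])$. Unless stated otherwise, the positive constants $c,C$ may depend on $g,\beta,L,x,T$, but not on $n$.

For $\beta>1/2$ and $L>0$, let $\mathcal F(\beta,L)$ be the set of probability densities on $\mathbb R$ which vanish on $\mathbb R^-$ and satisfy

$$\int(1+\omega^2)^\beta|F(i\omega)|^2d\omega\le L^2 .$$

Thus $f$ starts smoothly from zero. Fix $0<x\le T$ and $\kappa\in\{0,1\}$, and put

$$\vartheta(f)=f(x)\ \text{ if }\kappa=0,\qquad \vartheta(f)=\int_0^xf(t)\,dt\ \text{ if }\kappa=1 .$$

The minimax risk and the minimax exponent are

$$\mathcal R_n(x,T)=\inf_{\hat\vartheta}\sup_{f\in\mathcal F(\beta,L)}\mathbb E\big[(\hat\vartheta-\vartheta(f))^2\big],\qquad p(x,T)=\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n(x,T))}{\log n},$$

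where the infimum is over all estimators based on (2).

### 2.2. Assumptions on the noise

We assume that, for some $r>1/2$ and $a>0$:

**(A1)** $0$ belongs to the support of $g$, and $|G(s)|\le C_1|s|^{-r}$ for $\sigma\ge a/2$.

**(A2)** $|G(s)|\ge c_1|s|^{-r}$ for $\sigma=a$.

The support condition only fixes the origin of time. The two bounds hold under the usual conditions of ordinary smoothness, namely $\mathbb EY<\infty$, $|G(i\omega)|\asymp(1+|\omega|)^{-r}$ and $|G'(i\omega)|\le C(1+|\omega|)^{-r}$. Indeed, by the Phragmén–Lindelöf principle the upper bounds on $G$ and $G'$ extend to $\sigma\ge0$, and (A2) follows for small $a$. Since $a$ may also be large, noises such as the uniform one are allowed as well.

Put $b=a/2$. For real $\alpha$, let $\mathcal H_\alpha$ be the space of distributions $u$ supported in $\mathbb R^+$ such that $e^{-bt}u$ lies in the Sobolev space of order $\alpha$ on $\mathbb R$. Its norm is $\|u\|_\alpha=\|s^\alpha U\|_{(b)}$. We use the following standard facts, the first two of which follow from the Paley–Wiener theorem.

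- **(F1)** If $u\in\mathcal H_\alpha$ vanishes on $(-\infty,t_0)$, then $\|s^\alpha U\|_{(\sigma)}\le e^{-(\sigma-b)t_0}\|u\|_\alpha$ for $\sigma\ge b$.
- **(F2)** Let $P$ be analytic with $|P(s)|\le C|s|^\rho$ on $\sigma>b$. Then $U\mapsto PU$ is bounded from $\mathcal H_\alpha$ to $\mathcal H_{\alpha-\rho}$, and preserves vanishing on $(-\infty,t_0)$.
- **(F3)** Multiplication by a bounded smooth function with bounded derivatives is bounded on $\mathcal H_\alpha$. If $\alpha>1/2$, every $u\in\mathcal H_\alpha$ is continuous, and $u(t)=\frac1{2\pi}\int U(s)e^{st}d\omega$ on any line $\sigma\ge b$.

Every $f\in\mathcal F(\beta,L)$ satisfies $\|f\|_\beta+\|f\|_\infty\le C$.

### 2.3. Estimator of the linear functional

On the real elements of $\mathcal H_\beta$, consider the scalar product

$$\langle u,u'\rangle_\beta+n\int_0^T(g\star u)(g\star u').$$

Let $u_n$ be the element which represents the continuous linear form $\vartheta$ for this scalar product. We define the estimator of Tikhonov type

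$$\hat\vartheta_n=\sum_{i=1}^n(g\star u_n)(Z_i)\,\mathbb 1_{Z_i<T}. \tag{3}$$

The norm of $u_n$ for this scalar product is

$$\delta_n=\sup\big\{|\vartheta(u)|:\ u\in\mathcal H_\beta,\ \|u\|_\beta^2+n\|g\star u\|_{[0,T]}^2\le1\big\}.$$

The estimator depends on $\beta$, but no zero of $G$ has to be located to compute it.

### 2.4. Risk bounds and benchmark rate

The first statement is the usual reduction to a modulus of continuity; see Donoho (1994).

**Proposition 2.1.** *Assume (A1).*

*(i) We have $\sup_{f\in\mathcal F(\beta,L)}\mathbb E[(\hat\vartheta_n-\vartheta(f))^2]\le C\delta_n^2$.*

*(ii) For every $\eta\in(0,T)$ there is $c_\eta>0$ such that, for every nonzero real or complex $u\in\mathcal H_\beta$ vanishing on $(-\infty,\eta)$,*

$$\mathcal R_n(x,T)\ge c_\eta\,\frac{|\vartheta(u)|^2}{\|u\|_\beta^2+n\|g\star u\|_{[0,T]}^2}.$$

The benchmark is the exponent of classical deconvolution (Butucea and Comte, 2009; Dattner et al., 2011),

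$$p_\infty=\frac{2\beta+2\kappa-1}{2\beta+2r}\in(0,1).$$

**Proposition 2.2.** *Under (A1), $\mathcal R_n(x,T)\ge c\,n^{-p_\infty}$. More generally, suppose that $g$ agrees on $[0,T]$ with an integrable function on $\mathbb R^+$ whose Laplace transform is $O(|s|^{-r'})$ on $\sigma=b$, where $r'\ge r$. Then $\mathcal R_n(x,T)\ge c\,n^{-(2\beta+2\kappa-1)/(2\beta+2r')}$.*

## 3. RATES OF CONVERGENCE FOR A GENERAL NOISE

### 3.1. The dichotomy

Define

$$\gamma^*=\limsup_{\substack{|s|\to\infty\\ G(s)=0,\ \sigma\ge a}}\frac{\sigma}{\log|s|}\in[0,\infty],$$

with $\gamma^*=0$ if there are only finitely many such zeros. Our main result is the following.

**Theorem 3.1.** *Assume (A1)–(A2), and let $\beta>1/2$, $L>0$ and $\kappa\in\{0,1\}$.*

*(i) If $\gamma^*=0$, then $p(x,T)=p_\infty$ for all $0<x\le T$.*

*(ii) If $\gamma^*>0$, there is a constant $C$, depending only on $g$ and $\beta$, such that for all $T\ge3$ and $0<x\le T$,*

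$$\Big|\,p(x,T)-\min\Big(p_\infty,\ 1-\frac xT\Big)\Big|\le C\,\frac{\log T}{T}.$$

The limiting profile in (ii) depends neither on the value of $\gamma^*$ nor on the location of the zeros. The theorem follows from Proposition 2.2 and the three bounds of the next subsection.

### 3.2. Upper and lower bounds

The first upper bound is valid whatever the zeros are.

**Theorem 3.2.** *Assume (A1)–(A2). There is a constant $c_0$, depending only on $g$, such that for $T\ge3$ and $0<x\le T$,*

$$\sup_{f\in\mathcal F(\beta,L)}\mathbb E\big[(\hat\vartheta_n-\vartheta(f))^2\big]\le C\Big(n^{-p_\infty}+n^{-(T-x-c_0\log T)/T}\Big).$$

The second one needs no look-ahead.

**Theorem 3.3.** *Assume (A1)–(A2). There is a constant $\Lambda$, depending only on $g$, with the following property. If $G$ has no zero in $\{\sigma\ge\gamma\log(2+|\omega|)+A\}$ for some $\gamma\ge0$ and $A>0$, then for all $0<x\le T$,*

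$$\sup_{f\in\mathcal F(\beta,L)}\mathbb E\big[(\hat\vartheta_n-\vartheta(f))^2\big]\le C\,n^{-(2\beta+2\kappa-1)/(2\beta+2\rho)},\qquad\rho=r+2\gamma(x+\Lambda).$$

*Here $C$ may also depend on $\gamma$ and $A$. The hypothesis holds, for some $A$, for every $\gamma>\gamma^*$.*

In particular, if the real parts of the zeros are bounded above, then $\mathcal R_n(x,T)\asymp n^{-p_\infty}$ for all $0<x\le T$.

**Theorem 3.4.** *Assume (A1) and $\gamma^*>0$. For all $0<x\le T$,*

$$p(x,T)\le\frac{\beta+\kappa+\gamma^*(T-x)}{\beta+\gamma^*T},$$

*where the right-hand side means $1-x/T$ if $\gamma^*=\infty$.*

We can now answer the question of the introduction. Let

$$\Delta(x)=\inf\{\Delta\ge0:\ p(x,x+\Delta)=p_\infty\}$$

be the time one has to wait for the classical exponent.

**Corollary 3.5.** *Assume (A1)–(A2).*

*(i) If $\gamma^*=0$, then $\Delta(x)=0$ for all $x$. If $\gamma^*>0$, then as $x\to\infty$,*

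$$\Delta(x)=\frac{p_\infty}{1-p_\infty}\,x+O(\log x).$$

*(ii) If $0<\gamma^*<\infty$, the exponent at the present time satisfies $p(T,T)\asymp1/T$ as $T\to\infty$. If $\gamma^*=\infty$, then $p(T,T)=0$ for every $T$.*

For the density, the factor in (i) is $(2\beta-1)/(2r+1)$.

Two comments are needed. The exponents refer to the limit $n\to\infty$ at fixed $T$, and the constants in the risk bounds depend on $T$. Also, $p$ is a lower limit, so Theorem 3.4 bounds the risk along a sequence of sample sizes. The bounds of Section 4 hold for every $n$.

### 3.3. Discussion: noticeable noises

The second case can often be recognized without computing any zero.

**Proposition 3.6.** *Assume (A1)–(A2). Suppose that $g$ agrees on some interval $[0,\eta]$ with an integrable function on $\mathbb R^+$ whose Laplace transform is $O(|s|^{-r'})$ on $\sigma=b$, where $r'>r$. Then $\gamma^*>0$. If this holds with the same $\eta$ for every $r'$, then $\gamma^*=\infty$.*

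In the examples, $a$ is chosen so that the line $\sigma=a$ contains no zero of $G$. This excludes only countably many values.

**Example 1.** Under the smoothness assumption (C1) of Mabon (2016), $s^rG(s)$ tends to a nonzero limit as $|s|\to\infty$ with $\sigma\ge0$. Hence (A1)–(A2) hold and $\gamma^*=0$. We also have $\gamma^*=0$ for Gamma noises of shape larger than $1/2$, and for the uniform noise.

**Example 2.** Let $Y$ follow the Beta distribution with parameters $\alpha,\alpha'>1/2$. By formula 13.5.1 of Abramowitz and Stegun (1964),

$$G(s)=c_2s^{-\alpha}(1+o(1))+c_\pm e^{-s}s^{-\alpha'}(1+o(1))$$

as $|s|\to\infty$ with $\sigma\ge0$ and $\pm\omega\ge0$, where the constants are nonzero. Thus (A1)–(A2) hold for large $a$, with $r=\alpha\wedge\alpha'$. If $\alpha\le\alpha'$, the first term dominates on a half-plane and $\gamma^*=0$. If $\alpha>\alpha'$, Proposition 3.6 gives $\gamma^*>0$.

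**Example 3.** Take a Gamma or Weibull distribution of shape larger than $1$, or a log-normal distribution, and condition it on $[0,\tau]$. Integration by parts gives $sG(s)=-g(\tau-)e^{-\tau s}+\int_0^\tau g'(y)e^{-sy}dy$. Hence (A1)–(A2) hold with $r=1$. Proposition 3.6 gives $\gamma^*>0$, and $\gamma^*=\infty$ in the log-normal case.

## 4. PARTICULAR CASE OF A NOISE WITH TWO SINGULARITIES

### 4.1. Theoretical results

We now suppose that the noise has a singularity at $0$ and a stronger one at $\tau>0$.

**(B)** On some half-plane $\sigma\ge b_0>0$, we have $G(s)=G_0(s)+e^{-\tau s}G_1(s)$, where $G_0$ and $G_1$ are analytic and

$$|G_0(s)|\asymp|s|^{-r-d},\qquad|G_1(s)|\asymp|s|^{-r},\qquad r>1/2,\quad d>0 .$$

Then (A1)–(A2) hold for a suitable $a\ge2b_0$. The support condition follows from the polynomial decay of $G$ on the real axis. A Gamma noise of shape $\alpha>1$ conditioned on $[0,\tau]$ satisfies (B) with $r=1$ and $d=\alpha-1$.

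**Theorem 4.1.** *Assume (B). For $0<x\le T$, put $k=\lfloor(T-x)/\tau\rfloor$ and $\ell=\lceil x/\tau\rceil$. Then $\mathcal R_n(x,T)\asymp n^{-p(x,T)}$, with*

$$p(x,T)=\min\Big\{p_\infty,\ \frac{2\beta+2\kappa-1+2kd}{2\beta+2r+2(k+\ell)d}\Big\},$$

*and $\hat\vartheta_n$ attains this rate. In particular, the classical rate holds if and only if $k\ge\ell\,p_\infty/(1-p_\infty)$.*

When $T-x<\tau$, the rate is that of a deconvolution problem of order $r+\ell d$. Each further period of length $\tau$ in the past therefore adds $d$ to the degree of ill-posedness. The threshold for the classical rate does not depend on $d$.

### 4.2. Illustrations

The density $g(y)=2y$ on $[0,1]$ has $G(s)=2s^{-2}-2e^{-s}(s^{-1}+s^{-2})$, so (B) holds with $\tau=r=d=1$. For its mirror image $2(1-y)$, we have $|G(s)|\asymp|s|^{-1}$ on a half-plane, and Theorem 3.3 applies with $\gamma=0$. Table 1 compares the two.

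| $x$ | $1,\dots,6$ | $7$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|---|
| $g(y)=2(1-y)$ | 0.40 | 0.40 | 0.40 | 0.40 | 0.40 |
| $g(y)=2y$ | 0.40 | 0.32 | 0.24 | 0.16 | 0.08 |

TABLE 1. Exact minimax exponents for the estimation of $f(x)$, with $\beta=3/2$ and $T=10$.

## 5. PROOFS

In each proof, $M$ is a fixed integer which exceeds by more than $2$ the absolute value of every other exponent of $|s|$ that occurs. Constants never depend on $u$, $R$ or $s$.

### 5.1. Proofs of Section 2

#### 5.1.1. Proof of Proposition 2.1

(i) By the definition of $u_n$,

$$\mathbb E\hat\vartheta_n=n\int_0^T(g\star u_n)(g\star f)=\vartheta(f)-\langle u_n,f\rangle_\beta .$$

The bias is thus at most $\delta_n\|f\|_\beta$. The variance is at most $n\|g\star f\|_\infty\|g\star u_n\|^2_{[0,T]}\le\|f\|_\infty\delta_n^2$.

(ii) Taking real or imaginary parts and rescaling, we may assume that $u$ is real and that $\|u\|_\beta^2+n\|g\star u\|^2_{[0,T]}\le1$.

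Let $f_0$ be a Gamma density with shape larger than $\beta+1$, and with a rate so small that $f_0\in\mathcal F(\beta,L/2)$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,T]$ and to $0$ on $[T+1,\infty)$. Let $\chi_1$ be a smooth probability density supported in $[T,T+1]$. Put

$$\tilde u=\chi u-\Big(\int\chi u\Big)\chi_1 .$$

Then $\tilde u=u$ on $[0,T]$, $\int\tilde u=0$, and $\tilde u$ is supported in $[\eta,T+1]$. Its Sobolev norm of order $\beta$ and its supremum norm are bounded by a constant. Hence $f_1=f_0+t_0\tilde u$ lies in $\mathcal F(\beta,L)$ for a small constant $t_0>0$.

On $[0,T]$, the two densities of $Z$ differ by $t_0\,g\star u$, which vanishes on $[0,\eta]$. On $[\eta,T]$ we have

$$g\star f_0\ge\mathbb P(Y\le\eta/2)\min_{[\eta/2,T]}f_0>0 .$$

Moreover $\mathbb P_{f_0}(Z\ge T)>0$, and the two probabilities of $\{Z\ge T\}$ differ by at most $t_0\sqrt T\|g\star u\|_{[0,T]}$. The chi-square divergence between the two laws of $Z\wedge T$ is therefore at most $Ct_0^2/n$. Since $\vartheta(f_1)-\vartheta(f_0)=t_0\vartheta(u)$, Le Cam's bound (Appendix B) concludes. □

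#### 5.1.2. Proof of Proposition 2.2

Choose a smooth $\psi$ supported in $(-1,1)$ with $\psi^{(M-\kappa)}(0)=1$. For large $R$, set $u_R(t)=\psi^{(M)}(R(t-x))$, which vanishes on $(-\infty,x/2)$. Then $\vartheta(u_R)=R^{-\kappa}$.

We have $U_R(s)=e^{-sx}R^{-1}(s/R)^M\Psi(s/R)$, and $\Psi$ decreases rapidly in vertical strips. So $|U_R(s)|\le CR^{-1}\min(|s|/R,R/|s|)^M$ on $\sigma=b$. For $|\rho|\le M-2$, it follows that

$$\|s^\rho U_R\|_{(b)}\le CR^{\rho-1/2},\qquad\int|s|^\rho|U_R(s)|\,d\omega\le CR^\rho\quad(\sigma=b). \tag{4}$$

On $[0,T]$, the function $g\star u_R$ depends only on the restriction of $g$ to $[0,T]$. Thus $\|g\star u_R\|_{[0,T]}\le CR^{-r'-1/2}$, and Proposition 2.1(ii) gives

$$\mathcal R_n\ge\frac{c\,R^{-2\kappa}}{R^{2\beta-1}+nR^{-2r'-1}} .$$

Take $R=n^{1/(2\beta+2r')}$. Small values of $n$ are covered because $\mathcal R_n$ is nonincreasing. □

### 5.2. Proofs of Section 3

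In the proofs of upper bounds we set $\varepsilon=n^{-1/2}$, and we consider $u\in\mathcal H_\beta$ and $v=g\star u$ with

$$\|u\|_\beta\le1,\qquad\|v\|_{[0,T]}\le\varepsilon . \tag{5}$$

By Proposition 2.1(i), it is enough to bound $|\vartheta(u)|$. Note that $V=GU$ and $\|v\|_{\beta+r}\le C$. Also, $\vartheta(u)$ is the value at $x$ of the function with transform $s^{-\kappa}U$.

We use the causal low-pass filter

$$\Phi(s)=\Big(1-\Big(\frac s{1+s}\Big)^M\Big)^M .$$

For $\sigma\ge0$ it satisfies $|\Phi(s)|\le C(1+|s|)^{-M}$ and $|1-\Phi(s)|\le C\min(1,|s|^M)$. Let $w\in\mathcal H_\alpha$ with $\alpha>1/2$, let $R\ge1$, and let $w_R$ have transform $\Phi(s/R)W(s)$. By (F3) and the Cauchy–Schwarz inequality,

$$|w(t)-w_R(t)|\le CR^{1/2-\alpha}\|w\|_\alpha,\qquad t\le T. \tag{6}$$

#### 5.2.1. Proof of Theorem 3.2

We split $\vartheta(u)$ into frequency bands and compute each band on its own vertical line.

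*Step 1: frequency bands.* Put $m_0(s)=\Phi(s)$ and $m_j(s)=\Phi(2^{-j}s)-\Phi(2^{1-j}s)$ for $j\ge1$. With $R=2^j$, we have $|m_j(s)|\le C\min(|s|/R,R/|s|)^M$ for $\sigma\ge b$. For $|\rho|\le M-1$, this gives $|s^\rho m_j(s)|\le CR^\rho\min(1,R/|\omega|)$. Hence

$$\|s^\rho m_j\|_{(\sigma)}\le CR^{\rho+1/2}\quad\text{uniformly in }\sigma\ge b. \tag{7}$$

By (6) and (F3), $\vartheta(u)=\sum_{j\ge0}J_j$, where

$$J_j=\frac1{2\pi}\int m_j(s)s^{-\kappa}U(s)e^{sx}\,d\omega$$

may be computed on any line $\sigma\ge b$. The choice $\sigma=b$ gives

$$|J_j|\le CR^{1/2-\beta-\kappa}. \tag{8}$$

*Step 2: observed and unobserved parts.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,T-1]$ and to $0$ on $[T,\infty)$. Write $v_1=\chi v$ and $v_2=(1-\chi)v$. By (5), (F1) and (F3), for every $\sigma'\ge b$,

$$\|V_1\|_{(\sigma')}\le C\varepsilon,\qquad\|s^{\beta+r}V_2\|_{(\sigma')}\le Ce^{-\sigma'(T-1)}. \tag{9}$$

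*Step 3: division by $G$.* Let $\sigma\ge a$, and apply Lemma A.1 with $\eta=1/(8T)$. The points $\zeta_\varphi$ of that lemma satisfy $|\zeta_\varphi-s|\le\sigma/(2T)$. Consequently

$$|\zeta_\varphi|\asymp|s|,\qquad\operatorname{Re}\zeta_\varphi\ge b,\qquad(T-1)\operatorname{Re}\zeta_\varphi\ge(T-2)\sigma .$$

Inequality (16) gives

$$|U(s)|\le Ce^{\lambda\sigma\log(8T)}|s|^r\int_0^{2\pi}\big(|V_1(\zeta_\varphi)|+|V_2(\zeta_\varphi)|\big)\,d\varphi .$$

The difference $\zeta_\varphi-s$ does not depend on $\omega$. So, for fixed $\varphi$, the point $\zeta_\varphi$ runs over a vertical line when $\omega$ varies. We insert the last bound in $J_j$ and apply the Cauchy–Schwarz inequality in $\omega$. We use (9), together with (7) for $\rho=r-\kappa$ and for $\rho=-\beta-\kappa$. With $x'=x+\lambda\log(8T)$, we obtain

$$|J_j|\le Ce^{\sigma x'}R^{r-\kappa+1/2}\Big(\varepsilon+R^{-\beta-r}e^{-\sigma(T-2)}\Big), \tag{10}$$

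where $C$ does not depend on $j$ or on $\sigma\ge a$.

*Step 4: choice of the lines.* Let $\Omega=\varepsilon^{-1/(\beta+r)}$. By (8), the bands with $R>\Omega$ contribute at most $C\Omega^{1/2-\beta-\kappa}=C\varepsilon^{p_\infty}$. For $R\le\Omega$, choose

$$\sigma=a+\frac{\beta+r}{T-2}\log\frac\Omega R .$$

With $\theta=x'/(T-2)$, inequality (10) becomes

$$|J_j|\le C\varepsilon R^{r-\kappa+1/2}(\Omega/R)^{(\beta+r)\theta}.$$

These bounds form a geometric progression in $j$. Its first term is of order $\varepsilon^{1-\theta}$, and its last term is of order $\varepsilon^{p_\infty}$. The sum is therefore at most $C(\varepsilon^{1-\theta}+\varepsilon^{p_\infty})$. The only exception is $1-\theta=p_\infty$, where it is at most $C\varepsilon^{1-\theta}\log(e/\varepsilon)$. In all cases, for any $\theta'>\theta$,

$$|\vartheta(u)|\le C\big(\varepsilon^{p_\infty}+\varepsilon^{1-\theta'}\big).$$

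Choose $c_0$ such that $c_0\log T>\lambda\log(8T)+2$ for all $T\ge3$. If $x+c_0\log T>T$, the theorem is trivial because $\delta_n\le C$. Otherwise $\theta'=(x+c_0\log T)/T$ is larger than $\theta$, and the theorem follows. □

#### 5.2.2. Proof of Theorem 3.3

*Step 1: a lower bound for $G$.* Let

$$D=\{\sigma\ge2\gamma\log(2+|\omega|)+A'\},$$

and let $\Gamma$ be its boundary, oriented upwards. If $A'\ge a$ is large enough, then for $s\in D$ the disc $|\zeta-s|\le\sigma/4$ lies in the zero-free region. Indeed, on this disc $\operatorname{Re}\zeta\ge3\sigma/4$, while

$$\gamma\log(2+|\operatorname{Im}\zeta|)+A\le\sigma/2+\gamma\log(1+\sigma/4)+A .$$

By (17) with $\eta=1/16$ and $\Lambda=\lambda\log16$,

$$|G(s)|^{-1}\le C|s|^re^{\Lambda\sigma},\qquad s\in D. \tag{11}$$

*Step 2: a causal inverse.* Let $q$ be the function supported in $\mathbb R^+$ with transform $Q(s)=\Phi(s/R)s^{-\kappa}$. For $t\le x$, define

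$$E(t)=\frac1{2\pi i}\int_\Gamma e^{st}\frac{Q(s)}{G(s)}\,ds .$$

On $\Gamma$ we have $|s|\asymp2+|\omega|$ and $e^\sigma\asymp(2+|\omega|)^{2\gamma}$. So the integral converges absolutely, and $E$ is continuous.

For $t\le-\Lambda$, (11) allows us to close the contour inside $D$, and $E(t)=0$. By Fubini's theorem, and after moving $\Gamma$ to the line $\sigma=b$,

$$(g\star E)(t)=\frac1{2\pi i}\int_\Gamma e^{st}Q(s)\,ds=q(t),\qquad t\le x .$$

In particular $g\star E=0$ on $\mathbb R^-$. Since $0$ lies in the support of $g$, Titchmarsh's theorem (Appendix B) shows that $E=0$ on $\mathbb R^-$. Hence

$$(q\star u)(x)=\int_0^xE(x-z)v(z)\,dz=\frac1{2\pi i}\int_\Gamma e^{sx}\frac{Q(s)}{G(s)}V_x(s)\,ds,$$

where $V_x$ is the transform of $v\mathbb 1_{[0,x]}$.

*Step 3: conclusion.* By the maximal theorem (Appendix B), $\int_\Gamma|V_x|^2|ds|\le C\varepsilon^2$. Using (11) and $\rho-\kappa>-1/2$, we get

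$$|(q\star u)(x)|\le C\varepsilon\Big(\int\frac{(2+|\omega|)^{2(\rho-\kappa)}}{(1+|\omega|/R)^{2M}}\,d\omega\Big)^{1/2}\le C\varepsilon R^{\rho-\kappa+1/2}.$$

By (6), $|\vartheta(u)-(q\star u)(x)|\le CR^{1/2-\beta-\kappa}$. The choice $R=\varepsilon^{-1/(\beta+\rho)}$ gives the stated rate.

Finally, let $\gamma^*<\gamma'<\gamma$. All but finitely many zeros with $\sigma\ge a$ satisfy $\sigma\le\gamma'\log|s|$, so that $|s|\sim|\omega|$ along them. The hypothesis of the theorem thus holds for large $A$. □

#### 5.2.3. Proof of Theorem 3.4

Fix $0<\eta<x/2$. Let $\chi$ be smooth, supported in $[\eta,T+\eta]$, and equal to $1$ on $[2\eta,T+\eta/2]$. For a zero $s$ of $G$ with $\sigma\ge a$, set

$$u(t)=\frac1s\,\frac d{dt}\big[\chi(t)e^{s(t-T)}\big].$$

Then $|\vartheta(u)|=|s|^{-\kappa}e^{-\sigma(T-x)}$. Moreover $\|u\|_\beta\le C|s|^\beta e^{\sigma\eta}$. This follows from Leibniz's formula for integer orders, and by interpolation in general.

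On $(-\infty,T]$, the difference $u(t)-e^{s(t-T)}$ vanishes for $t\ge2\eta$, and it is bounded by $Ce^{-\sigma(T-2\eta)}$. Since

$$\int g(y)e^{s(z-y-T)}dy=e^{s(z-T)}G(s)=0,$$

we obtain $|g\star u|\le Ce^{-\sigma(T-2\eta)}$ on $[0,T]$. Proposition 2.1(ii) with $n=\lceil|s|^{2\beta}e^{2\sigma(T-\eta)}\rceil$ yields

$$\mathcal R_n\ge c\,|s|^{-2\beta-2\kappa}e^{-2\sigma(T-x+\eta)} .$$

Let $s$ tend to infinity along zeros with $\sigma/\log|s|\to\gamma^*$. We get

$$p(x,T)\le\frac{\beta+\kappa+\gamma^*(T-x+\eta)}{\beta+\gamma^*(T-\eta)},$$

where the right-hand side means $(T-x+\eta)/(T-\eta)$ if $\gamma^*=\infty$. It remains to let $\eta\to0$. □

#### 5.2.4. Proof of Theorem 3.1 and Corollary 3.5

Proposition 2.2 gives $p\le p_\infty$. If $\gamma^*<\infty$, letting $\gamma\downarrow\gamma^*$ in Theorem 3.3 gives

$$p(x,T)\ge\frac{2\beta+2\kappa-1}{2\beta+2r+4\gamma^*(x+\Lambda)}. \tag{12}$$

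This proves Theorem 3.1(i). If $\gamma^*>0$, Theorems 3.2 and 3.4 give, for $T\ge3$,

$$\min\Big(p_\infty,\ 1-\frac xT-\frac{c_0\log T}T\Big)\le p(x,T)\le\min\Big(p_\infty,\ 1-\frac xT+\frac{\beta+\kappa}{\gamma^*T}\Big).$$

This proves Theorem 3.1(ii).

Now write $T=x+\Delta$, with $x\ge3$. By the last display:

- $p=p_\infty$ if $(1-p_\infty)\Delta\ge p_\infty x+c_0\log(x+\Delta)$;
- $p<p_\infty$ if $(1-p_\infty)\Delta<p_\infty x-(\beta+\kappa)/\gamma^*$.

This gives Corollary 3.5(i). Part (ii) follows from (12) and Theorem 3.4 at $x=T$. □

#### 5.2.5. Proof of Proposition 3.6

Take $x=T=\eta$. Proposition 2.2 gives $p(\eta,\eta)\le(2\beta+2\kappa-1)/(2\beta+2r')$. If $\gamma^*<\infty$, comparison with (12) yields $r'\le r+2\gamma^*(\eta+\Lambda)$. Both assertions follow. □

### 5.3. Proofs of Section 4

Put $P_0=-G_0/G_1$ and $S=e^{-\tau s}/P_0$. On $\sigma\ge b$, we have

$$|P_0(s)|\asymp|s|^{-d},\qquad G=G_0(1-S)=e^{-\tau s}G_1(1-e^{\tau s}P_0).$$

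Let $N=k+\ell$, and let $p_1$ be the second term of the minimum in Theorem 4.1. Recall that

$$x+k\tau\le T<x+(k+1)\tau,\qquad(\ell-1)\tau<x\le\ell\tau .$$

#### 5.3.1. Proof of the upper bound in Theorem 4.1

Let $u$ and $v$ satisfy (5). We first record a general estimate.

**Lemma 5.1.** *Let $0<t\le T$, $\alpha>1/2$, $\rho>-1/2$ and $\|w\|_\alpha\le C$. Suppose that $W=PV+e^{-st}\tilde W$, where $P$ is analytic with $|P(s)|\le C|s|^\rho$ on $\sigma\ge b$, and $\tilde w\in\mathcal H_{\alpha'}$ for some real $\alpha'$. Then*

$$|w(t)|\le C\varepsilon^{(\alpha-1/2)/(\alpha+\rho)}.$$

*Proof.* Multiply $W$ by $\Phi(s/R)$. By (F2) and (F3), the second term becomes the transform of a continuous function which vanishes on $(-\infty,t]$. The first term becomes the transform of the convolution of $v$ with a kernel supported in $\mathbb R^+$. The norm of this kernel in $\mathbb L^2([0,T])$ is at most $C\|\Phi(s/R)P\|_{(b)}\le CR^{\rho+1/2}$. Hence $|w_R(t)|\le C\varepsilon R^{\rho+1/2}$. Add (6) and take $R=\varepsilon^{-1/(\alpha+\rho)}$. □

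Iterating $k$ times the identity $U=e^{\tau s}V/G_1+e^{\tau s}P_0U$, we obtain

$$\vartheta(u)=\sum_{m=1}^kw_m(x+m\tau)+w(x+k\tau), \tag{13}$$

where

$$W_m=s^{-\kappa}P_0^{m-1}V/G_1,\qquad W=s^{-\kappa}P_0^kU .$$

All the evaluation points in (13) are at most $T$. Lemma 5.1 applies to $w_m$ with $\alpha=\beta+\kappa$, $\rho=r-\kappa$ and $\tilde W=0$. It gives $|w_m(x+m\tau)|\le C\varepsilon^{p_\infty}$.

For the last term, we iterate the other identity $U=V/G_0+SU$:

$$W=\Big(s^{-\kappa}\frac{P_0^k}{G_0}\sum_{m=0}^{N-1}S^m\Big)V+e^{-N\tau s}s^{-\kappa}P_0^{-\ell}U .$$

The factor of $V$ is $O(|s|^{r+\ell d-\kappa})$, and $N\tau\ge x+k\tau$. Lemma 5.1 applies with $\alpha=\beta+\kappa+kd$ and $\rho=r+\ell d-\kappa$. It gives $|w(x+k\tau)|\le C\varepsilon^{p_1}$. Thus $\delta_n^2\le C(n^{-p_\infty}+n^{-p_1})$. □

#### 5.3.2. Proof of the lower bound in Theorem 4.1

By Proposition 2.2, it is enough to prove that $\mathcal R_n\ge c\,n^{-p_1}$. With the function $u_R$ of Section 5.1.2, define $u$ by

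$$U=\sum_{m=1-\ell}^{k}S^mU_R,\qquad\text{so that}\qquad GU=G_0\big(S^{1-\ell}-S^{k+1}\big)U_R. \tag{14}$$

By (F2), $S^mU_R$ is the transform of a function which vanishes before $x+m\tau-1/R$. For large $R$, this has three consequences.

- The function $u$ vanishes before $\eta=(x-(\ell-1)\tau)/2>0$.
- The term containing $S^{k+1}$ in (14) does not contribute to $g\star u$ on $[0,T]$.
- The terms with $m\ge1$ do not contribute to $\vartheta(u)$.

By (4), each term with $m<0$ contributes $O(R^{-\kappa-d})$ to $\vartheta(u)$. The term $m=0$ contributes $R^{-\kappa}$. Using (4) again, we obtain for large $R$

$$|\vartheta(u)|\ge R^{-\kappa}/2,\qquad\|u\|_\beta\le CR^{\beta+kd-1/2},\qquad\|g\star u\|_{[0,T]}\le CR^{-r-\ell d-1/2}.$$

Proposition 2.1(ii) with $R=n^{1/(2\beta+2r+2Nd)}$ gives $\mathcal R_n\ge c\,n^{-p_1}$.

Finally, $p_1\ge p_\infty$ is equivalent to $k\ge p_\infty(k+\ell)$, which is the last assertion of the theorem. □

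## APPENDIX A

The following lemma replaces a pointwise lower bound on $G$ by a lower bound in logarithmic mean. Put $K(s)=s^rG(s)/C_1$.

**Lemma A.1.** *Assume (A1)–(A2), and let $\lambda=(3/b)\log(C_1/c_1)$. For $s=\sigma+i\omega$ with $\sigma\ge a$, and for $0<\eta\le1/2$, set*

$$\zeta_\varphi=s+2(\sigma-b)\frac{\eta e^{i\varphi}}{1-\eta e^{i\varphi}} .$$

*Then $\operatorname{Re}\zeta_\varphi>b$, $|\zeta_\varphi-s|\le4\eta\sigma$, and*

$$\frac1{2\pi}\int_0^{2\pi}\log|K(\zeta_\varphi)|\,d\varphi\ge-\lambda\sigma\log(1/\eta). \tag{15}$$

*Consequently, every function $U$ analytic on $\{\operatorname{Re}\zeta>b\}$ satisfies*

$$|U(s)|\le e^{\lambda\sigma\log(1/\eta)}\,\frac1{2\pi}\int_0^{2\pi}|K(\zeta_\varphi)U(\zeta_\varphi)|\,d\varphi . \tag{16}$$

*If moreover $G$ has no zero in the disc $|\zeta-s|\le4\eta\sigma$, then*

$$|K(s)|\ge e^{-\lambda\sigma\log(1/\eta)}. \tag{17}$$

*Proof.* The map

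$$z\mapsto b+i\omega+(\sigma-b)\frac{1+z}{1-z}$$

sends the unit disc onto $\{\operatorname{Re}\zeta>b\}$. It sends $0$ to $s$, $\eta e^{i\varphi}$ to $\zeta_\varphi$, and $t=(a-\sigma)/\sigma$ to $a+i\omega$. We have

$$\frac{1+|t|}{1-|t|}=\frac{\sigma-b}b\le\frac\sigma b .$$

Regard $K$ as a function on the unit disc, so that $|K|\le1$ and $|K(t)|\ge c_1/C_1$. Factor it as $K=K_0\prod_jB_j$. Here $K_0$ has no zero, $|K_0|\le1$, and $B_j$ is the Blaschke factor of a zero $z_j$.

By Harnack's inequality, the mean of $-\log|K_0|$ on $|z|=\eta$ satisfies

$$-\log|K_0(0)|\le\frac\sigma b\big(-\log|K_0(t)|\big).$$

By Jensen's formula, the mean of $-\log|B_j|$ on $|z|=\eta$ equals $-\log\max(|z_j|,\eta)$. The function $y\mapsto-\log y/(1-y^2)$ decreases on $(0,1)$. So this mean is at most $\frac43(1-|z_j|^2)\log(1/\eta)$. On the other hand,

$$-\log|B_j(t)|\ge\frac{1-|B_j(t)|^2}2=\frac{(1-|z_j|^2)(1-t^2)}{2|1-\bar z_jt|^2}\ge\frac b{2\sigma}\,(1-|z_j|^2).$$

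For each factor of $K$, the mean on $|z|=\eta$ is therefore at most $3(\sigma/b)\log(1/\eta)$ times the value at $t$. Summing over the factors gives (15).

Since $\log|U|$ is subharmonic, $\log|U(s)|$ is at most the mean of $\log|KU|-\log|K|$ over the points $\zeta_\varphi$. Inequality (15) and the concavity of the logarithm give (16). If $G$ has no zero in the stated disc, the mean in (15) equals $\log|K(s)|$, which gives (17). □

## APPENDIX B

We have used three classical results.

**Le Cam's bound** (Tsybakov, 2009, Section 2.4). If the chi-square divergence between the laws of one observation under $f_1$ and $f_0$ is at most $C/n$, then every estimator has quadratic risk at least $c(\vartheta(f_1)-\vartheta(f_0))^2$ at $f_0$ or at $f_1$. The constant $c$ depends only on $C$.

**Titchmarsh's theorem** (Titchmarsh, 1926). Let $g$ and $E$ be locally integrable and supported in $\mathbb R^+$. If $g\star E=0$ almost everywhere on $[0,t]$, then $g=0$ almost everywhere on $[0,t_1]$ and $E=0$ almost everywhere on $[0,t_2]$, for some $t_1,t_2\ge0$ with $t_1+t_2\ge t$.

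**The maximal theorem** (Garnett, 1981, Chapter II, Theorem 3.1). For $v\in\mathbb L^2(\mathbb R^+)$,

$$\int\sup_{\sigma>0}|V(\sigma+i\omega)|^2\,d\omega\le C\int v^2,$$

where $C$ is a numerical constant.
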